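# The Price of a Cycle: Prediction by Moment Matching in Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bresler and Karzand showed that an Ising model on a known tree, fitted by matching its edge moments, has accurate low-order marginals after logarithmically many samples, however strong the interactions are. We ask what each additional edge costs. On any graph with $p$ nodes and $r$ independent cycles, we prove that $\widetilde O(\eta^{-2}(k\log p+r))$ samples suffice for moment matching to estimate all marginals of order $k$ to within $\eta$. The interactions and external fields are unrestricted. The term $r/\eta^2$ is necessary for this estimator, already for pairwise marginals on graphs of maximum degree three. The theorem is special to binary variables: with three states per node, a single cycle can force a number of samples linear in $p$.**

## I. Introduction

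A graphical model with known structure is usually fitted by maximum likelihood, that is, by making its moments on the edges agree with the data. The fitted model is then used to predict some variables from others, which need not be adjacent in the graph. Following Bresler and Karzand [2], [3], we measure the quality of these predictions by the local total variation

$$\mathcal L^{(k)}(P,Q)=\max_{S:|S|\le k} d_{\mathsf{TV}}(P_S,Q_S). \tag{I.1}$$

This loss controls the average error of every posterior of one variable given $k-1$ others.

For a zero-field Ising model on a tree with $p$ nodes, [3] proves that moment matching has loss $O(\sqrt{k\log p/n})$ from $n$ samples, uniformly in the interactions. The proof writes each fitted correlation as a product of independent unbiased estimates. Adding one edge destroys this representation. The likelihood equations then couple all the noisy statistics around a cycle, whose length may be far larger than $n$.

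**Motivating Question:** How many additional samples does moment matching need for each cycle in the graph?

We answer this up to a logarithmic factor. If the graph is a tree plus $r$ edges, the worst-case loss for fixed $k$ has order $\sqrt{(\log p+r)/n}$. The lengths of the cycles, their overlaps, and the signs and strengths of the interactions play no role.

The upper bound does not solve the likelihood equations. It conditions on $O(k+r)$ spins that cut the graph into paths and pendant trees, and shows that the edge counts remain almost as spread out as they would be on a tree. Each edge of a path contributes a correction factor, and the product of these factors telescopes.

The lower bound is a bias effect. For a fixed model the bias is $O(1/n)$, so one might expect $r$ cycles to contribute only $r/n$. We show that logarithmically many further nodes can amplify this to $\sqrt{r/n}$.

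### A. Related work

The closest result is the tree theorem of [3]. Learning an unknown tree under (I.1) is studied in [1], [2]. On graphs with cycles, Heinemann and Globerson [11] obtain accurate marginals under assumptions of high girth and correlation decay. We know of no earlier guarantee for maximum likelihood with $n\ll p$ and unrestricted interactions, even on one cycle.

Such a guarantee cannot come from a bound on the joint distribution, since the minimax total variation error on a connected graph is of order $\min\{1,\sqrt{|\mathcal E|/n}\}$ [8]. Classical asymptotics for exponential families of growing dimension [15] also require more samples than parameters. Fienberg and Rinaldo [10] study the boundary estimates that arise from sparse data. Mano [13] shows that, among graphical models, maximum likelihood agrees with the best unbiased estimator exactly in the decomposable case.

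Our upper bound borrows the reduction to a small subtree from [3], the use of Yatracos sets from density estimation [8], and a change of measure from the method of types [6]. Lemma IV.3 is a binomial analogue of a density ratio bound of Dümbgen and Wellner [9]. Both lower bounds start from the Neyman–Scott bias [14] of sparse $2\times2$ tables, which is classical [4].

## II. Model and Notation

Let $\mathsf G=(\mathcal V,\mathcal E)$ be a connected graph with $p\ge2$ nodes and cycle rank $r=|\mathcal E|-p+1$. An Ising model on $\mathsf G$ is a distribution

$$P(x)=\exp\Big(\sum_{(i,j)\in\mathcal E}\theta_{ij}x_ix_j+\sum_{i\in\mathcal V}\theta_ix_i-\Phi(\theta)\Big),\qquad x\in\{-1,+1\}^{\mathcal V}.$$

We treat two families together. In the *zero-field* family all $\theta_i$ vanish, and the statistics are the edge products $x_ix_j$. In the family *with fields*, the $x_i$ are statistics too.

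We observe $n\ge2$ i.i.d. samples $X^{(1:n)}$ from $P$, with empirical distribution $\widehat P$. The letters $c,C$ denote positive universal constants.

*a) Estimation:* The moment matching estimate $Q$ is the distribution of maximum entropy under which every statistic has the same mean as under $\widehat P$. It is the only distribution in the closure of the family with these means, and it maximizes the likelihood over the closure ([6, Ch. 3], [12, Theorem 4.8]). On a tree it is the estimator of [3], [5].

Let $T$ be the vector of statistics summed over the samples, and write $Q=Q_t$ when $T=t$. For $R$ in the closure of the family, all sample sequences with $T=t$ have the same probability under $R^n$. We denote it by $\Lambda_R(t)$.

## III. Main Result

**Theorem III.1.** *Let $P$ belong to either family, and let $Q$ be the moment matching estimate in that family. For every nonempty $S\subseteq\mathcal V$ and every $\eta>0$,*

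$$\mathbb P\big[d_{\mathsf{TV}}(P_S,Q_S)>\eta\big]\le 9\,(n+1)^{25(|S|+r)}\,e^{-n\eta^2/128}.$$

The right side depends on neither $p$ nor $\theta$. Assigning failure probability $\delta(2p)^{-k}$ to each set of size $k$ gives the following.

**Corollary III.2.** *With probability at least $1-\delta$, simultaneously for all $k$,*

$$\mathcal L^{(k)}(P,Q)\le C\sqrt{\frac{k\log p+(k+r)\log n+\log(1/\delta)}{n}}.$$

For $r=0$ and $n$ at most polynomial in $p$, this is the rate of [3]. The next theorem shows that the term in $r$ is needed.

**Theorem III.3** (Necessary samples for moment matching)**.** *Suppose $n\ge C$ and $r\ge C\log n$. For either family, there are a connected graph with maximum degree three and at most $r$ edges, and a model $P$ on it, such that*

$$\mathbb E\,\mathcal L^{(2)}(P,Q)\ge c\min\{1,\sqrt{r/n}\}.$$

Combine this with the lower bound $c\sqrt{\log p/n}$ for a path [3, Theorem IV.3]. Fix $k\ge2$, and suppose $C\log n\le r<p$ and $n\ge r+\log p$. Over graphs with at most $p$ nodes and cycle rank at most $r$,

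$$c\sqrt{\frac{\log p+r}{n}}\ \le\ \sup_{\mathsf G,P}\mathbb E\,\mathcal L^{(k)}(P,Q)\ \le\ C_k\sqrt{\frac{\log p+r\log n}{n}}.$$

We do not know whether the factor $\log n$ can be removed. The lower bound is a worst case over graphs, and it uses strong interactions. It also concerns this estimator only. By Hoeffding's inequality, a model that nearly minimizes $\mathcal L^{(2)}(\cdot,\widehat P)$ has pairwise loss $O(\sqrt{\log p/n})$ on every graph.

Finally, consider pairwise Markov random fields on a larger alphabet, where moment matching fits all edge marginals.

**Theorem III.4** (Three states)**.** *For $n,p\ge C$, there is a positive pairwise model with three states per node, on a single cycle of length at most $p$, such that*

$$\mathbb E\,\mathcal L^{(2)}(P,Q)\ge c\min\{1,p/n\}.$$

Thus, on cycles of length at most $n$, the worst-case error is $O(\sqrt{\log n/n})$ with two states and is bounded away from zero with three.

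## IV. Proof of the Main Result

### A. The skeleton of $S$ and the edge counts

Fix $S$ with $|S|=k$, and a spanning tree $\mathcal T$ rooted at a node of $S$. Let $\mathcal T'$ be the smallest subtree containing $S$ and the endpoints of the $r$ edges outside $\mathcal T$. The *skeleton* $K$ consists of these at most $k+2r$ nodes and the nodes of degree at least three in $\mathcal T'$. Hence

$$m:=|K|\le 2(k+2r).$$

The skeleton cuts $\mathcal T'$ into $m-1$ paths, called *segments*. The rest of $\mathcal T$ consists of pendant trees.

We organize the counts on $\mathcal T$ into *slots*. Consider a tree edge $(u,v)$ with parent $u$.

- In the zero-field family it has one slot, which contains all $n$ samples.
- In the family with fields it has a slot for each $a=\pm1$, which contains the samples with $X_u=a$.

Let $N_s$ be the size of slot $s$, and let its *count* $t_s$ be the number of its samples with $X_v\ne X_u$. Specifying $T$ is equivalent to specifying the slot counts, the numbers of disagreements on the $r$ remaining edges and, if there are fields, the number of plus spins at the root.

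Define

$$\beta(N,j)=\max_{0\le q\le 1}\mathsf{Bin}(N,q)(j),\qquad B(t)=\prod_s\beta(N_s,t_s).$$

We have $\beta(N,0)=1$ and $\beta(N,j)=\beta(N,N-j)\ge 1/(N+1)$. The last inequality holds because $j$ is a mode of $\mathsf{Bin}(N,j/N)$.

The theorem follows from two lemmas, in which $t$ ranges over the attainable values of $T$.

**Lemma IV.1.** $\displaystyle\sum_t B(t)\,\frac{\Lambda_P(t)}{\Lambda_{Q_t}(t)}\le (n+1)^{r+1}.$

**Lemma IV.2.** *For every $t$ and every event $\mathsf E$ determined by $X_K^{(1:n)}$,*

$$Q_t^n(T=t,\ \mathsf E)\le (n+1)^{6m}\,B(t)\,Q_t^n(\mathsf E).$$

### B. Event of interest

Summing out the nodes outside $K$ leaves an Ising model on $K$, with one interaction for each segment and each edge outside $\mathcal T$. So for all $R$ in the family, $\log R_K$ lies in a fixed vector space of dimension at most $2m+r$.

Let $\mathcal A$ be the finite class of sets $\{x_K:f(x_K)\ge0\}$ with $f$ in this space. Taking $f=\log (R_K/P_K)$ shows that

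$$d_{\mathsf{TV}}(P_K,R_K)=\max_{A\in\mathcal A}\big(R(A)-P(A)\big).$$

By continuity this also holds for $R=Q_t$. Let $A_t$ attain the maximum for $Q_t$, and define

$$\mathsf E_t=\{Q_t(A_t)-\widehat P(A_t)>\eta/2\}.$$

For each fixed $t$, Hoeffding's inequality gives $Q_t^n(\mathsf E_t)\le e^{-n\eta^2/2}$. The two lemmas now yield

$$P^n(\mathsf E_T)=\sum_t\frac{\Lambda_P(t)}{\Lambda_{Q_t}(t)}\,Q_t^n(T=t,\ \mathsf E_t)\le (n+1)^{6m+r+1}e^{-n\eta^2/2}.$$

The class $\mathcal A$ has VC dimension at most $2m+r$. The Vapnik–Chervonenkis inequality [7, Chs. 12–13] therefore gives

$$P^n\Big(\max_{A\in\mathcal A}|\widehat P(A)-P(A)|>\eta/2\Big)\le 8(n+1)^{2m+r}e^{-n\eta^2/128}.$$

Outside these two events, $d_{\mathsf{TV}}(P_S,Q_S)\le d_{\mathsf{TV}}(P_K,Q_K)\le\eta$. Since $6m+r+1\le25(k+r)$, Theorem III.1 follows. □

### C. Summing the likelihood ratios (Proof of Lemma IV.1)

List the tree edges $e_1,\dots,e_{p-1}$ in order of distance from the root. Let $\mathcal F_j$ be the span of the constants and the statistics supported on one of $e_1,\dots,e_j$. Let $t_{\le j}$ collect the slot counts of these edges, together with the root count if there are fields.

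For $\phi\in\mathcal F_j$, the quantity

$$I(\phi)=\big(\mathbb E_Pe^{\phi}\big)^n\exp\Big(-\sum_{l=1}^n\phi(x^{(l)})\Big)$$

depends on the samples only through $t_{\le j}$. Set $I_j(t_{\le j})=\inf_{\phi\in\mathcal F_j}I(\phi)$, so that $I_0=1$.

The tilted distribution $P_\phi\propto Pe^\phi$ belongs to the family, and $I(\phi)=\Lambda_P(t)/\Lambda_{P_\phi}(t)$. Since $Q_t$ maximizes the likelihood,

$$\Lambda_P(t)/\Lambda_{Q_t}(t)\le I_{p-1}(t_{\le p-1}). \tag{IV.1}$$

We claim that, with $s$ ranging over the slots of $e_j$,

$$\sum_{(t_s)}I_j(t_{\le j})\prod_s\beta(N_s,t_s)\le I_{j-1}(t_{\le j-1}). \tag{IV.2}$$

Here the sizes $N_s$ are determined by $t_{\le j-1}$.

Fix $\phi\in\mathcal F_{j-1}$. Let $q_s\in(0,1)$ be the probability under $P_\phi$ of a disagreement across $e_j$, given that the sample is in slot $s$. For any $q'_s\in(0,1)$, define $e^\psi$ on slot $s$ to be $q'_s/q_s$ at a disagreement and $(1-q'_s)/(1-q_s)$ otherwise. Then $\phi+\psi\in\mathcal F_j$ and $\mathbb E_Pe^{\phi+\psi}=\mathbb E_Pe^\phi$, so

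$$I_j(t_{\le j})\le I(\phi+\psi)=I(\phi)\prod_s\frac{\mathsf{Bin}(N_s,q_s)(t_s)}{\mathsf{Bin}(N_s,q'_s)(t_s)}.$$

Optimizing over the $q'_s$ gives

$$I_j(t_{\le j})\prod_s\beta(N_s,t_s)\le I(\phi)\prod_s\mathsf{Bin}(N_s,q_s)(t_s).$$

Sum over the $t_s$, and only then take the infimum over $\phi$. This proves (IV.2).

Now use (IV.1), and apply (IV.2) for $j=p-1,\dots,1$. The sum over all slot counts is at most one. At most $r+1$ counts remain, each with at most $n+1$ values. □

### D. Counts along a segment (Proof of Lemma IV.2)

We use the following inequality, proved in the Appendix.

**Lemma IV.3.** *Let $0\le q\le q'<1$. If $Y$ is a sum of $N$ independent Bernoulli variables, each with mean $q$ or $q'$, then*

$$\mathbb P[Y=j]\le\frac{1-q}{1-q'}\,\beta(N,j).$$

Every nonzero entry of an edge marginal of $Q_t$ is at least $1/(2n)$. Let $R$ be a member of the family close enough to $Q_t$ that these entries are at least $1/(3n)$ under $R$. We prove

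$$R^n\big(T=t\mid X_K^{(1:n)}\big)\le(n+1)^{6m}B(t). \tag{IV.3}$$

Integrating over $\mathsf E$ and letting $R\to Q_t$ then gives the lemma.

We may assume that the spins on $K$ are consistent with $t$. Reveal the other spins one node at a time, in all samples at once. Go first along the segments and then through the pendant trees, always away from the root. At each step we bound the conditional probability of the prescribed counts, given a past consistent with $t$. The samples stay conditionally independent, and hence so do the two slots of an edge.

In a pendant tree each count is conditionally binomial, so it contributes at most $\beta(N_s,t_s)$. It remains to show that a segment contributes at most $(n+1)^6$ times its product of $\beta$'s.

*a) A telescoping bound:* Write $X_0,\dots,X_\ell$ for the spins of a segment. With the pendant trees summed out, their law given $X_K$ is proportional to $\prod_{i<\ell}M_i(x_i,x_{i+1})$ for positive $2\times2$ matrices $M_i$.

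By successively relabeling the spins, we may assume $\det M_i\ge0$ for all $i$. Relabeling permutes slots and replaces some $t_s$ by $N_s-t_s$, so it does not change the product of $\beta$'s. Put

$$H_i=M_i\cdots M_{\ell-1},\qquad \omega_i(a)=\frac{H_i(a,-a)}{H_i(a,a)},$$

where $H_\ell$ is the identity. Then

$$\omega_i(a)\,\omega_i(-a)\le1,\qquad \omega_i(a)\ge\omega_{i+1}(a). \tag{IV.4}$$

The first inequality says $\det H_i\ge0$. The second is trivial for $i=\ell-1$. For smaller $i$ it holds because $\omega_i(a)$ is a weighted average of $\omega_{i+1}(a)$ and $1/\omega_{i+1}(-a)$.

For $i\le\ell-2$,

$$R(X_{i+1}=a\mid X_i=a,\ X_\ell=b)=\frac{M_i(a,a)H_{i+1}(a,b)}{H_i(a,b)}.$$

The value at $b=a$ divided by the value at $b=-a$ is $\omega_i(a)/\omega_{i+1}(a)$. By Lemma IV.3, the slot with $X_i=a$ contributes at most

$$\frac{\omega_i(a)}{\omega_{i+1}(a)}\,\beta(N_s,t_s). \tag{IV.5}$$

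In the zero-field family the two transition probabilities do not depend on $a$, so (IV.5) holds for the single slot.

Fix $a$. Slots with count zero contribute at most $1=\beta(N_s,0)$. If some count is nonzero, let $j$ be the last step where this happens. Use (IV.5) before step $j$, and the bound $1\le(n+1)\beta(N_s,t_s)$ at step $j$. The total factor multiplying the $\beta$'s is at most

$$(n+1)\,\omega_0(a)/\omega_j(a). \tag{IV.6}$$

*b) Bounding the remaining ratio:* We claim that, for all values of the endpoints,

$$R(X_j=a,\ X_{j+1}=-a\mid X_0,X_\ell)\le\omega_j(a)/\omega_0(a). \tag{IV.7}$$

Suppose first that $X_\ell=-a$. Then

$$R(X_j=a\mid X_0=a,X_\ell=-a)=R(X_j=a\mid X_0=a,X_\ell=a)\,\frac{\omega_j(a)}{\omega_0(a)}.$$

Changing $X_0$ to $-a$ cannot increase the left side, because $\det(M_0\cdots M_{j-1})\ge0$. This proves (IV.7) in this case.

If $X_\ell=a$, the left side of (IV.7) is at most

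$$\frac{M_j(a,-a)H_{j+1}(-a,a)}{H_j(a,a)}\le\omega_j(a)\,\omega_{j+1}(-a)\le\omega_j(a)\,\omega_0(-a)\le\frac{\omega_j(a)}{\omega_0(a)}.$$

The first step uses $M_j(a,-a)H_{j+1}(-a,-a)\le H_j(a,-a)$, and the others use (IV.4).

The count at step $j$ is nonzero, so $R(X_j=a,X_{j+1}=-a)\ge1/(3n)$. Averaging (IV.7) shows that (IV.6) is at most $3n(n+1)\le(n+1)^3$. There are at most two values of $a$ to consider, and fewer than $m$ segments. This proves (IV.3). □

## V. Proofs of the Lower Bounds

### A. Hard constraints and sparse tables

Let $\Psi\ge0$ be a linear combination of the statistics and a constant, with $\{\Psi=0\}$ nonempty. A *constrained model* is a member $R$ of the family conditioned on $\{\Psi=0\}$. It is the limit of the models proportional to $Re^{-s\Psi}$ as $s\to\infty$.

For fixed $n$ the expected loss is continuous in $P$. It therefore suffices to prove the lower bounds for a constrained $P$. In that case $\mathbb E_Q\Psi=\mathbb E_{\widehat P}\Psi=0$, so $Q$ is a limit of constrained models.

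Let $z=(z_{ab})_{a,b\in\{0,1\}}$ be a nonnegative table, and write $|\cdot|$ for the entrywise $\ell_1$ norm. For $g\in\mathbb R$ there is a unique nonnegative table $F=F_g(z)$ that has the row and column sums of $z$ and satisfies $F_{00}F_{11}=e^gF_{01}F_{10}$. Write

$$F_g(z)=z+D_g(z)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Then

$$|D_g(z)|\le|z|,\quad |D_g(z)-D_{g'}(z)|\le|g-g'|\,|z|,\quad |D_g(z)-D_g(z')|\le|z-z'|. \tag{V.1}$$

The first bound follows from nonnegativity. For positive tables, implicit differentiation gives $\partial_gD=1/\Sigma$ and $|\partial_{z_{ab}}D|=1/(F_{ab}\Sigma)$, where $\Sigma=\sum_{a,b}1/F_{ab}$. This gives the other two bounds, which extend to all tables by continuity.

Throughout this section, $\gamma=\log4$, $\lambda=10^{-3}$ and $\kappa=\lambda^2/20$.

**Lemma V.1.** *Suppose each of $n$ independent trials falls in each diagonal cell with probability $2\lambda/n$, in each off-diagonal cell with probability $\lambda/n$, and otherwise outside the table. The resulting table $Z$ satisfies $\mathbb E D_\gamma(Z)\le-\kappa$.*

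*Proof.* If a row or column is empty, then $D_\gamma=0$. Two tables with $|Z|\le2$ remain. The identity table has $D_\gamma=-1/3$. The table with two off-diagonal ones has $D_\gamma=2/3$ and is one quarter as likely. Together they contribute

$$-\tfrac23\lambda^2(1-1/n)(1-6\lambda/n)^{n-2}\le-\lambda^2/6.$$

Larger tables contribute at most $\frac12\mathbb E\big[|Z|(|Z|-1)(|Z|-2)\big]\le108\lambda^3$. The sum is less than $-\kappa$. □

### B. Amplifying the bias (Proof of Theorem III.3)

Let $L=\lfloor\min\{c_0r,n/4\}\rfloor$ for a small constant $c_0$. Choose $h\ge1$ with $4^h\le n/L<4^{h+1}$.

*a) A logistic regression:* Let $Y\in\{0,1\}$ be a response. Let $U$ be a covariate with values in

$$\mathcal U=\{(i,a):1\le i\le L,\ a\in\{0,1\}\}\cup\mathcal B,\qquad \mathcal B=\{u_1,u_1',\dots,u_h,u_h',u_*\}.$$

Put $U_0=\{(i,1):i\le L\}$ and $U_j=\{u_j,u'_j\}$. The *features* are the following subsets of $\mathcal U$:

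- the set $\{(i,0),(i,1)\}$ for each $i\le L$;
- the sets $U_{j-1}\cup\{u_j\}$ and $U_{j-1}\cup\{u'_j\}$ for $1\le j\le h$;
- the whole set $\mathcal U$.

In the regression model the law of $U$ is arbitrary. The log odds $\ell(u)$ of $Y=1$ given $U=u$ lie in the span of the indicators of the features.

Define $w(u_j)=w(u'_j)=(-2)^j/2$ and $w(u_*)=-\sum_{j=1}^h(-2)^j$. A function $\rho$ on $\mathcal U$ sums to zero over every feature exactly when

$$\rho(i,0)=-\rho(i,1)\ \text{ for all } i,\qquad \rho(u)=w(u)\rho_0\ \text{ on }\mathcal B, \tag{V.2}$$

where $\rho_0=\sum_i\rho(i,1)$. By taking orthogonal complements, the admissible log odds are exactly those with

$$\ell(i,1)-\ell(i,0)=-\sum_{u\in\mathcal B}w(u)\ell(u)\quad\text{for all }i. \tag{V.3}$$

*b) Realization as an Ising model:* Choose a collection of subsets of $\mathcal U$ that contains the singletons and the features, and in which every non-singleton $A$ is a disjoint union of two members $A',A''$. Building $U_0$ and $\mathcal U$ one element at a time shows that $O(L+h)$ sets suffice.

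Take a $\{0,1\}$-valued node $y_A$ for each set, and a node $Y$. Put a triangle on each triple $y_A,y_{A'},y_{A''}$, and join $Y$ to the nodes of the features. The penalty

$$\Psi=(1-y_{\mathcal U})+\sum_{|A|>1}(y_A-y_{A'}-y_{A''})^2$$

vanishes exactly when there is some $U\in\mathcal U$ with $y_A=\mathbf 1\{U\in A\}$ for all $A$. The constrained models with fields are therefore the positive regression models above. Moreover, $\{U=u_h,Y=1\}$ is an event on two nodes.

For the zero-field family, add a node $0$ adjacent to all others, and encode the variable at $v$ as $\mathbf 1\{X_v\ne X_0\}$. This identifies the two families and their estimates. The identity

$$2\cdot\mathbf 1\{X_u\ne X_0,\ X_v\ne X_0\}=\mathbf 1\{X_u\ne X_0\}+\mathbf 1\{X_v\ne X_0\}-\mathbf 1\{X_u\ne X_v\}$$

shows that the error on $\{U=u_h,Y=1\}$ is at most $\frac32\mathcal L^{(2)}$.

In either family, now replace each node by a path of copies, one for each incident edge, and constrain the copies to agree. This leaves the constrained models and the estimate unchanged. The resulting graph has maximum degree three and $O(L+h)\le r$ edges.

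*c) The true model:* Let $P(U=(i,a))=3\lambda/n$. Spread the remaining mass, which is at least $1/2$, over $\mathcal B$ in proportion to $|w(u)|$. Let the conditional probability of $Y=1$ be

- $1/3$ at each $(i,0)$;
- $2/3$ at each $(i,1)$ and at $u_1,u'_1$;
- $1/2$ elsewhere.

Both sides of (V.3) equal $\gamma$, so this is an admissible model. The table $Z_i$ that counts samples with $U=(i,a)$ and $Y=b$ has the law in Lemma V.1.

Let $W=\sum_{u\in\mathcal B}|w(u)|$. We have $2^h\le W\le3\cdot2^h$, and so $W^2\le9n/L$. On $\mathcal B$ we also have $|w(u)|\ge1$ and $P(u,y)\ge|w(u)|/(6W)$.

*d) The error:* Moment matching gives $U$ its empirical law. It also makes the residuals $\rho(u)=n\big(Q(u,1)-\widehat P(u,1)\big)$ satisfy (V.2). We show that $\mathbb E|\rho_0|\ge cL$.

Define

$$\xi=\sum_{u\in\mathcal B,\,y}|w(u)|\,\Big|\frac{Q(u,y)}{P(u,y)}-1\Big|\ \le\ 6W\Big(\sum_{u\in\mathcal B,\,y}|\widehat P(u,y)-P(u,y)|+\frac{2W|\rho_0|}{n}\Big).$$

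The last sum has expectation at most $\sum\sqrt{P(u,y)/n}\le C/\sqrt n$, because the masses of the sets $U_j$ form a geometric sequence. Hence

$$\mathbb E\xi\le C/\sqrt L+C\,\mathbb E|\rho_0|/L. \tag{V.4}$$

If $\xi\le1/2$, the right side of (V.3), evaluated at $Q$, is a finite number $g$ with $|g-\gamma|\le2\xi$. Since $Q$ is a limit of models satisfying (V.3), its fitted count tables are $F_g(Z_i)$. Thus $\rho_0=\sum_iD_g(Z_i)$. With $N=\sum_i|Z_i|$, (V.1) gives

$$\Big|\sum_iD_\gamma(Z_i)\Big|\le|\rho_0|+2\xi L+N\mathbf 1\{N>L\}.$$

This also holds when $\xi>1/2$, since the left side is at most $N$.

The variable $N$ is binomial with mean $6\lambda L\le L/2$, so $\mathbb E[N\mathbf 1\{N>L\}]\le4\operatorname{Var}(N)/L\le1$. Taking expectations and using Lemma V.1 and (V.4),

$$\kappa L\le C\,\mathbb E|\rho_0|+C\sqrt L.$$

The hypotheses of the theorem make $L$ larger than any required constant, so $\mathbb E|\rho_0|\ge cL$. Finally, (V.2) gives

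$$\mathbb E\,|Q(u_h,1)-P(u_h,1)|\ge\frac{2^{h-1}\,\mathbb E|\rho_0|}{n}-\frac1{\sqrt n}\ge c\sqrt{L/n}.\qquad\square$$

### C. One cycle with three states (Proof of Theorem III.4)

Let $\epsilon$ be a small constant, chosen last, and let $L=\lfloor\min\{(p-3)/2,\epsilon^3n\}\rfloor$. Until $\epsilon$ is chosen, all constants are independent of it.

*a) The true model:* Take the cycle $v_0,s_1,v_1,\dots,s_L,v_L,y,y'$ with alphabet $\{0,1,\star\}$. Impose two constraints, both of which can be checked on edges:

- Only the nodes $s_i$ may take the value $\star$.
- If $X_{s_i}\ne\star$, then $X_{s_i}$ equals both of its neighbors.

Give each star weight $\tau=4\lambda/(n-6\lambda)$. Give each of the three *soft* edges $v_Ly$, $yy'$, $y'v_0$ weight $1+\mu$ for agreement and $1-\mu$ for disagreement, where

$$\mu^3=(1+2\tau)^{L-1}/3=1/3+O(\epsilon).$$

For a distribution $R$, define the tables

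$$z_i^R(a,b)=R(X_{v_{i-1}}=a,\ X_{s_i}=\star,\ X_{v_i}=b).$$

Under $P$, the transfer matrix across each $s_i$ has eigenvalues $1+2\tau$ and $1$. Removing one $s_i$ therefore leaves a path whose ends have correlation exactly $1/3$. It follows that $z_i^P$ has diagonal entries $\tau/(2+3\tau)=2\lambda/n$ and off-diagonal entries $\lambda/n$. So $Z_i=nz_i^{\widehat P}$ has the law in Lemma V.1.

*b) Nearby models:* Let $\nu$ be the number of stars, let $\mathsf D=\{X_{v_0}\ne X_{v_L}\}$, and write $\operatorname{off}(z)=z_{01}+z_{10}$. Let $R$ be a constrained model with $\mathbb E_R\nu\le2\epsilon$, whose soft edge marginals are within $2\epsilon$ of those of $P$. We claim that

$$R(\mathsf D)\ge\sum_i\operatorname{off}\big(F_\gamma(z_i^R)\big)-C\epsilon\,\mathbb E_R\nu. \tag{V.5}$$

The transfer matrix of $R$ across $s_i$ is a positive diagonal matrix plus a positive rank-one matrix, the latter coming from the star. Moving diagonal factors around the cycle, we may write it as $\mathrm{Id}+\Gamma_i$ with $\Gamma_i$ of rank one. Let $J$ be the product of the three soft edge matrices. After scaling, and conjugating all matrices by one diagonal matrix, we may assume that $J$ is symmetric with trace one.

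Given $\nu=0$, the spins at $v_0,y,y'$ form an Ising model on a triangle. Its moments are within $O(\epsilon)$ of those of the zero-field triangle with $\tanh\theta_{ij}=3^{-1/3}$. In a minimal exponential family the map from parameters to moments is a local diffeomorphism, so its parameters are also within $O(\epsilon)$. Consequently $J$ has log odds ratio $g=\gamma+O(\epsilon)$, and its entries lie in $[1/5,1]$.

Put $\sigma=\sum_i|\Gamma_i|$. The total weight of $\{\nu=0\}$ is one, that of $\{\nu=1\}$ is at least $\sigma/5$, and that of $\{\nu=j\}$ is at most $\sigma^j/j!$. Since $R(\nu=0)\ge1/2$, we get $\sigma\le10\,\mathbb E_R\nu$. Therefore

$$\mathbb E_R\big[\nu\mathbf 1\{\nu\ge2\}\big]\le\sigma(e^\sigma-1)\le C\epsilon\,\mathbb E_R\nu.$$

Let $z'_i$ be the part of $z_i^R$ that comes from $\{\nu=1\}$. The last display bounds $\sum_i|z_i^R-z'_i|$. Also $z'_i(a,b)\propto\Gamma_i(a,b)J(b,a)$, so $F_g(z'_i)=z'_i$. Now (V.5) follows from $R(\mathsf D)\ge\sum_i\operatorname{off}(z'_i)$ and (V.1).

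*c) The error:* Let $N=\sum_i|Z_i|=n\,\mathbb E_Q\nu$. Since $\mathbb E|Z_i|^2\le1$, we have $\mathbb EN^2\le L^2$. Let $\mathsf E$ be the event that $N\le\epsilon n$ and the three empirical soft edge marginals have error at most $\epsilon$. By Markov's and Hoeffding's inequalities, $\mathbb P[\mathsf E^c]\le2\epsilon^2$ for large $n$. Hence $\mathbb E[N\mathbf 1_{\mathsf E^c}]\le2\epsilon L$.

On $\mathsf E$, inequality (V.5) passes to the limit $R\to Q$. The tables $nz_i^Q$ and $Z_i$ have the same row and column sums, so $nF_\gamma(z_i^Q)=F_\gamma(Z_i)$. Using $\sum_i\operatorname{off}(F_\gamma(Z_i))\le N$ on $\mathsf E^c$, we obtain

$$n\,\mathbb E\,Q(\mathsf D)\ge\sum_i\mathbb E\big[\operatorname{off}(Z_i)-2D_\gamma(Z_i)\big]-C\epsilon L\ge nP(\mathsf D)+2\kappa L-C\epsilon L.$$

The last step uses Lemma V.1 and the fact that $\mathsf D$ requires a disagreement across some star. For $\epsilon$ small enough, $\mathbb E\,Q(\mathsf D)-P(\mathsf D)\ge\kappa L/n$. Since $\mathsf D$ is an event on two nodes, the theorem follows. □

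## Appendix: Proof of Lemma IV.3

Suppose $N'$ of the variables have mean $q'$, and define $\alpha$ by $1-\alpha=(1-q')/(1-q)$. We may assume $\mu:=N'\alpha>0$, since otherwise $Y$ is binomial.

The variable $Y$ has the law of $Z+\mathsf{Bin}(N-Z,q)$ with $Z\sim\mathsf{Bin}(N',\alpha)$. If instead $Z\sim\mathsf{Bin}(N,\mu/N)$, the same construction gives a binomial variable with $N$ trials. It therefore suffices to prove that, for integers $0\le z\le N'$,

$$\mathsf{Bin}(N',\alpha)(z)\le(1-\alpha)^{-1}\,\mathsf{Bin}(N,\mu/N)(z).$$

For real $x\ge N'$, put

$$G(x)=\frac{x(x-1)\cdots(x-z+1)}{z!}\Big(\frac\mu x\Big)^z\Big(1-\frac\mu x\Big)^{x-z},\qquad f(u)=\frac1{x-\mu}-\frac1{x-u}.$$

The function $f$ decreases on $[0,x)$ and vanishes at $\mu$, so $\sum_{i=1}^{z-1}f(i)\le\int_0^\mu f$. Direct differentiation gives

$$(\log G)'(x)=\int_0^\mu f(u)\,du-\sum_{i=0}^{z-1}f(i)\ \ge\ -f(0)=\frac1x-\frac1{x-\mu}.$$

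The right side is negative, and its integral over $[N',\infty)$ is $\log(1-\alpha)$. Hence $G(N)\ge(1-\alpha)G(N')$, as required. □
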